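# On the Information Retained by Estimators of a Poissonian Change-Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Poissonian change-point model with variable jump size of Dachian and Yang, we determine how much information can survive in the limit law of a regular estimator. It is measured by the Hellinger distance between this law and its shifts, and by the minimax quadratic risk attainable from $m$ independent estimates (the sample size tends to infinity first, and $m$ afterwards). Suppose that the jump size tends to zero. Among regular estimators whose limit laws have second moment at most $K$, where $K>26$, the best normalized risk is equivalent to $2/(m\ln m)$, whereas the complete data give the order $m^{-2}$. Maximum likelihood estimates give $\pi/(m\ln m)$. Bayesian estimates, although individually efficient, give only the order $1/m$. If the jump size has a non-zero limit, $m$ regular estimates are asymptotically worth at most $(1-(1+\rho)e^{-\rho})\,m$ complete samples, where $\rho$ is the absolute jump of the log-intensity. The maximum likelihood estimator attains this bound.

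## 1 Introduction

In a locally asymptotically normal model, an efficient estimator can replace the data: the average of $m$ independent efficient estimates is asymptotically as good as an efficient estimate computed from all $m$ samples. Dachian and Yang [6] studied Poisson observations whose intensity has a jump of size $r_n\to r$ at an unknown point. They obtained a log Poisson limiting likelihood ratio for $r\ne0$ and a log Wiener one for $r=0$ (see also [5]). In the latter case they proved that the Bayesian estimators are asymptotically efficient. Their normalized risk is about $19.23$, against $26$ for the maximum likelihood estimator (MLE); see [10, 14].

We ask how far this efficiency result can be strengthened towards sufficiency, using these estimators or any other regular ones. Cobb [4] already stressed that the MLE of a change-point is not sufficient. Here we find the smallest possible loss, with its constant, in both cases.

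More precisely, the squared Hellinger distance between two limit distributions of the data, at normalized distance $h$, is of order $h$. For $r=0$ we prove that a regular estimator with finite limiting second moment keeps at most $(1+o(1))\frac14h^2\ln\frac1h$ of it. The constant is sharp: it is approached by arbitrarily small corrections of the MLE. The MLE itself reaches the fraction $2/\pi$ of the bound, and the Bayesian estimators a vanishing fraction. So the ranking of the two estimators in [6] is reversed when many estimates are to be combined. For $r\neq0$ the order $h$ can be preserved, and the MLE is optimal.

Let us mention the closest earlier work. Banerjee, Durot and Sen [2] study averages of subsample estimators in non-standard problems. Here both the estimator and the combination rule are optimized. The rate $\sqrt{m\ln m}$ is classical for a given density whose Fisher information diverges logarithmically [16], [10, Chapter 2]. What is new, to our knowledge, is the sharp bound over the class of regular estimators. Its proof is related to the result of Barnes, Han and Özgür [3] that a $k$-bit message has Fisher information $O(k)$ when the score is sub-Gaussian, and to the selection bias inequality of Russo and Zou [15]. Our model, however, has no score, and an estimate is a real number. We also borrow the use of smoothed Fisher information (see [8]) and the nested construction of fast points of Brownian motion [13].

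Section 2 introduces the model and the regular estimators. Section 3 treats the Hellinger distance, and Section 4 the combination of estimates. The lemmas are proved in Section 5.

## 2 Change-point model and regular estimators

The data are $n$ independent Poisson processes on $[0,\tau]$ with intensity $\psi_n(t)+r_n\mathbf 1_{\{t>\vartheta\}}$. Only $\vartheta\in\Theta=(\alpha,\beta)\subset[0,\tau]$ is unknown. The conditions of [6] are assumed throughout.

**(C1)** The functions $\psi_n$ are continuous.

**(C2)** They converge uniformly to a positive function $\psi$.

**(C3)** $r_n\to r$, and $nr_n^2\to\infty$ if $r=0$.

**(C4)** The intensities are uniformly bounded above and away from zero.

Fix $\vartheta\in\Theta$, let $L_n$ be the likelihood, and put $Z_n(u)=L_n(\vartheta+u\varphi_n)/L_n(\vartheta)$. By [6, Theorem 1], the right-continuous version of $Z_n$ converges weakly, in the Skorohod space of functions vanishing at infinity, to the following process $Z$.

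*Case $r=0$.* We take $\varphi_n=\psi(\vartheta)/(nr_n^2)$. Then $Z(u)=\exp\{W(u)-|u|/2\}$, where $W$ is a two-sided Wiener process. We put $D=1/4$.

*Case $r\ne0$.* We take $\varphi_n=-\operatorname{sgn}(r)/\bigl(n\max\{\psi(\vartheta),\psi(\vartheta)+r\}\bigr)$ and put
$$\rho=\Bigl|\ln\frac{\psi(\vartheta)}{\psi(\vartheta)+r}\Bigr|,\qquad \lambda_v(y)=\mathbf 1_{\{y\le v\}}+e^{-\rho}\mathbf 1_{\{y>v\}},\qquad D=(1-e^{-\rho/2})^2 .$$
Let $\Pi$ be a Poisson process of intensity $\lambda_0$. Then $Z(0)=1$, and $\ln Z$ has slope $-(1-e^{-\rho})$ and jumps by $+\rho$ at the points of $\Pi$.

In both cases $\mathbf P_v=Z(v)\cdot\mathbf P$ is a probability, under which $Z(v+\cdot)/Z(v)$ has the original law of $Z$. We call this the *shift property*. Moreover,
$$\mathbf E\bigl(Z^{1/2}(h)-1\bigr)^2=2-2e^{-D|h|/2}\sim D|h|,\qquad h\to0. \tag{1}$$
We write
$$S=\int Z(u)\,du,\qquad q=Z/S,\qquad \bar q=\sup q,\qquad \xi=\operatorname{argmax}Z,\qquad \zeta=\int u\,q(u)\,du .$$

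**Definition** (Hájek [9]). A possibly randomized estimator $\bar\vartheta_n$ is *regular* at $\vartheta$ if, for every $v\in\mathbb R$, the law of $\varphi_n^{-1}(\bar\vartheta_n-\vartheta)-v$ under the parameter $\vartheta+v\varphi_n$ converges to a probability law not depending on $v$.

A functional $T$ is *equivariant* if $T(cZ(v+\cdot))=T(Z)-v$ for all $c>0$ and $v\in\mathbb R$. The following lemma comes from the usual Hunt–Stein averaging.

**Lemma 1.** *(i) The limit law of a regular estimator has a density of the form*
$$f(x)=\mathbf E\,q(T-x), \tag{2}$$
*where $T$ is defined jointly with $Z$ and itself has density $f$. The squared Hellinger distance between $f$ and $f(\cdot+h)$ is at most $D|h|$.*

*(ii) If $T=T(Z)$ is equivariant, its density is given by (2). If moreover $(Z_n,\varphi_n^{-1}(\bar\vartheta_n-\vartheta))\Rightarrow(Z,T)$ under $\vartheta$, then $\bar\vartheta_n$ is regular.*

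The MLE is regular by (ii), and we denote the density of $\xi$ by $\hat f$. For $r=0$, the Bayesian estimators with continuous positive priors are regular by the uniform convergence in [6, Theorem 5]. We denote the density of $\zeta$ by $\tilde f$. Finally, $\mathcal F_K$ is the set of limit densities of regular estimators satisfying $\int x^2f(x)\,dx\le K$.

**Lemma 2.** *The variables $\bar q$ and $\int u^2q(u)\,du$ have moments of all orders. If $r=0$, then $\mathbf E\bar q=1/2$. If $r\ne0$, then*
$$\mathbf E\bar q=\kappa:=1-(1+\rho)e^{-\rho}.$$

In particular, for $r=0$ every density (2) is continuous, positive and bounded by $1/2$. Below, $c$ and $C$ denote positive constants which may change from line to line.

## 3 Asymptotic behavior of the Hellinger distance

For a density $f$ put
$$H_f(h)=\bigl\|\sqrt{f(\cdot+h)}-\sqrt f\,\bigr\|_2,\qquad \Omega_f(h)=\sup_{|t|\le h}H_f(t),\qquad \Lambda(h)=\frac{h^2}4\ln\frac1h .$$

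**Theorem 1.** *Let $r=0$. For every $K<\infty$,*
$$\limsup_{h\downarrow0}\ \sup_{f\in\mathcal F_K}\frac{H_f^2(h)}{\Lambda(h)}\le1 .$$

**Theorem 2.** *Let $r=0$ and $h\downarrow0$.*

*(a) For the MLE, $H^2_{\hat f}(h)\sim\frac2\pi\Lambda(h)$.*

*(b) For the Bayesian estimators, $H^2_{\tilde f}(h)=O(h^2)$.*

*(c) For every $\varepsilon>0$ there is a regular estimator whose limit error $T$ satisfies $|T-\xi|\le\varepsilon$ and has a density $f$ with $\liminf H_f^2(h)/\Lambda(h)\ge1-\varepsilon$.*

**Theorem 3.** *Let $r\ne0$. For the limit density $f$ of any regular estimator, $\lim_{h\downarrow0}H_f^2(h)/(Dh)$ exists and is at most $\kappa$. For the MLE it equals $\kappa$.*

By (1), the limit in Theorem 3 is the fraction of the information retained by the estimator. Note that $\kappa\to1$ as $\rho\to\infty$, and $\kappa\sim\rho^2/2$ as $\rho\to0$.

The proofs for $r=0$ use smoothing. Let $k(x)=1/(4\cosh^2(x/2))$ be the logistic density, so that $k\le1$, $|k'|\le k$ and $|k''|\le k$. Put
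$$k_\delta=\delta^{-1}k(\cdot/\delta),\qquad f_\delta=f*k_\delta,\qquad I(f_\delta)=\int (f_\delta')^2/f_\delta .$$
By the triangle inequality, $H_f(\delta x)\le(1+|x|)\Omega_f(\delta)$. Also $\int(1+|x|)^2k<9$, and the squared Hellinger distance is convex. Hence
$$\|\sqrt f-\sqrt{f_\delta}\|_2\le3\Omega_f(\delta). \tag{3}$$
Since $H_{f_\delta}(h)\le\frac{|h|}2\sqrt{I(f_\delta)}$, it follows that
$$\Omega_f(h)\le6\,\Omega_f(\delta)+\frac h2\sqrt{I(f_\delta)},\qquad h,\delta>0. \tag{4}$$
The main estimate is the next one.

**Lemma 3.** *Let $r=0$. For every $K$ and $\varepsilon\in(0,1)$ there is $C$ such that*
$$I(f_\delta)\le(1+\varepsilon)\ln(1/\delta)+C\qquad\text{for all } f\in\mathcal F_K,\ 0<\delta\le1 .$$

**Proof of Theorem 1.** Take $\varepsilon<1/36$ and iterate (4) with $\delta=\varepsilon h$. By Lemma 1, the remainder $6^j\Omega_f(\varepsilon^jh)\le(6\sqrt\varepsilon)^j\sqrt h$ tends to zero. Thus, for $h<1$,
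$$\Omega_f(h)\le\frac h2\sum_{j\ge0}(6\varepsilon)^j\sqrt{I(f_{\varepsilon^{j+1}h})}\le\frac h2\Bigl(\frac{\sqrt{1+\varepsilon}}{1-6\varepsilon}\sqrt{\ln(1/h)}+C\Bigr),$$
where $C$ depends only on $K$ and $\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

**Lemma 4.** *Let $r=0$. Then $(\hat f')^2/\hat f\sim1/(\pi|x|)$ as $x\to0$, and this function is integrable outside every neighborhood of zero. Further, $\sup_{\delta>0}I(\tilde f_\delta)<\infty$.*

We now construct the estimator of Theorem 2(c). Starting near the MLE, it moves at smaller and smaller scales to a place where the log-likelihood rises unusually fast. Fix a non-negative $\chi\in C_c^\infty((1,2))$ with $\|\chi\|_2=1$, and put
$$d_j=e^{-j^2},\qquad b_j=\Bigl\lfloor\frac{d_{j-1}}{j^2d_j}\Bigr\rfloor,\qquad g_j=d_j^{-1/2}\chi(\cdot/d_j),\qquad Y_j(t)=\int g_j'(t-u)\ln Z(u)\,du .$$
Choose an integer $j_0\ge2$ and an offset $\sigma\in(0,d_{j_0})$, and set $t_{j_0}=\xi+\sigma$. For $j>j_0$, let $t_j$ be the leftmost maximizer of $Y_j$ over $\{t_{j-1}+id_j:0\le i<b_j\}$. The limit $T=\lim t_j$ is equivariant, and
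$$0\le T-t_j\le2d_j/j^2,\qquad |T-\xi|\le2d_{j_0}. \tag{5}$$

**Lemma 5.** *Let $r=0$. For almost every $\sigma$, the variable $T$ is the limit error of a regular estimator, and its density $f$ satisfies*
$$\liminf_{j\to\infty}\,j^{-1/2}\int g_j'f\ \ge\ 2\,\mathbf Eq(T).$$

**Proof of Theorem 2.** (a) By Lemma 4, the derivative of $\sqrt{\hat f}$ has square equivalent to $1/(4\pi|x|)$ at zero. For fixed $x_0>0$, the regions $|x|\le2h$ and $|x|\ge x_0$ contribute $O(h^2)$ to $H_{\hat f}^2(h)$. Applying the mean value theorem in between, and then letting $x_0\to0$, we get $H^2_{\hat f}(h)\sim\frac{h^2}{2\pi}\ln\frac1h$.

(b) Use Lemma 4 and let $\delta\to0$ in (4).

(c) Let $f$ be as in Lemma 5 and put $\mu=\mathbf Eq(T)$. Let $J$ be the largest integer with $d_J\ge h\ln(1/h)$, and put $g=\sum_{j_0<j\le J}\sqrt j\,g_j$. The $g_j$ have disjoint supports, so
$$\|g\|_2^2\sim\tfrac12J^2\sim\tfrac12\ln\tfrac1h,\qquad \|g'\|_2\le C\|g\|_2/d_J,\qquad \int g'f\ge(2\mu-o(1))\|g\|_2^2 .$$
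As $f\le1/2$, we have $\|f(\cdot-t)-f\|_2\le\sqrt2H_f(t)$. Therefore
$$\sqrt2\,\|g\|_2H_f(h)\ge\int g(x)\bigl(f(x-h)-f(x)\bigr)dx=\int_0^h\!\!\int g'(x)f(x-t)\,dx\,dt\ge h\int g'f-\sqrt2\,h\|g'\|_2\Omega_f(h).$$
By Theorem 1 the last term is $o(h\|g\|_2)$. Hence $H_f^2(h)\ge(4\mu^2-o(1))\Lambda(h)$. By (5) and dominated convergence, $\mu\to\mathbf E\bar q=1/2$ as $j_0\to\infty$. ∎

For $r\ne0$, everything is determined by the jumps of the limit density.

**Lemma 6.** *Let $r\ne0$, let $f$ be given by (2), and put $F(x)=f(-x)$. The function $F$ is right-continuous, is bounded away from zero on compacts, and has total variation at most $2$. On the set $\mathcal A$ of its discontinuities there are numbers $\nu_a>0$ and $\beta_a\ge0$ such that*
$$F(a)=\beta_a+\nu_a,\qquad F(a-)=\beta_a+e^{-\rho}\nu_a,\qquad\sum_{a\in\mathcal A}\nu_a\le\kappa .$$
*For the MLE, $\mathcal A=\{0\}$, $\nu_0=\kappa$ and $\beta_0=0$.*

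**Proof of Theorem 3.** For a function $s$ of bounded variation,
$$\frac1h\int\bigl(s(x+h)-s(x)\bigr)^2dx=\iint\Bigl(1-\frac{|y-z|}h\Bigr)^+ds(y)\,ds(z),$$
which tends to the sum of the squared jumps of $s$. Apply this to $\sqrt F$ on $[-R,R]$. Since $(\sqrt y-\sqrt z)^2\le|y-z|$, the rest of the line contributes to $H_f^2(h)/h$ at most the variation of $F$ on $\{|x|\ge R-h\}$. Letting $R\to\infty$ gives
$$\lim_{h\downarrow0}\frac{H_f^2(h)}h=\sum_{a\in\mathcal A}\bigl(\sqrt{F(a)}-\sqrt{F(a-)}\bigr)^2 . \tag{6}$$
Each term decreases with $\beta_a$ and equals $D\nu_a$ when $\beta_a=0$. Lemma 6 completes the proof. ∎

## 4 Parameter estimation from several estimates

Suppose that $m$ independent samples of size $n$ are observed under the parameter $\vartheta+\theta\varphi_n$, and that only a regular estimate is kept from each. As $n\to\infty$, the normalized estimates converge to independent variables $x_1,\dots,x_m$ of density $f(\cdot-\theta)$. We study the minimax risk in this limit model,
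$$R_m(f)=\inf_\Psi\ \sup_{|\theta|\le1}\ \mathbf E_\theta\bigl(\Psi(x_1,\dots,x_m)-\theta\bigr)^2,$$
where the infimum is over all rules, possibly randomized. By Fatou's lemma, $R_m(f)$ bounds from below the limiting maximal risk of any continuous rule applied to the normalized estimates. Passing to the limit in $n$ first excludes schemes which hide the sample in remote decimals of an estimate. We do not treat $m$ growing with $n$.

For comparison, the efficient risk based on all $mn$ observations is $\mathbf E\zeta^2/m^2$ in the same units [6].

**Theorem 4.** *Let $r=0$ and $K>26$. As $m\to\infty$,*
$$\inf_{f\in\mathcal F_K}R_m(f)\sim\frac2{m\ln m},\qquad R_m(\hat f)\sim\frac\pi{m\ln m},\qquad R_m(\tilde f)\asymp\frac1m .$$

**Theorem 5.** *Let $r\ne0$. For the limit density $f$ of any regular estimator,*
$$\liminf_{m\to\infty}m^2R_m(f)\ge\frac{\mathbf E\zeta^2}{\kappa^2}=\lim_{m\to\infty}m^2R_m(\hat f).$$

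So, with the best choice of estimator in these classes, $m$ estimates are worth $\kappa m$ complete samples when $r\neq0$, and only of the order of $\sqrt{m\ln m}$ complete samples when $r=0$. Theorem 4 follows from Section 3 and a lemma on location models.

**Lemma 7.** *Let $\gamma>0$.*

*(i) If $H_f^2(h)\le(\gamma+o(1))\Lambda(h)$ as $h\downarrow0$, uniformly over a family of densities, then $R_m(f)\ge(2-o(1))/(\gamma m\ln m)$ uniformly over this family.*

*(ii) If $f$ is continuous and positive, and $(\gamma-o(1))\Lambda(h)\le H_f^2(h)=O(\Lambda(h))$, then $R_m(f)\le(2+o(1))/(\gamma m\ln m)$.*

**Proof of Theorem 4.** Since $\mathbf E\xi^2=26$, the densities of Theorem 2(c) belong to $\mathcal F_K$ for small $\varepsilon$. The first two assertions now follow from Theorems 1 and 2 and Lemma 7. For $\tilde f$, the centered sample mean has risk $O(1/m)$. Theorem 2(b) and the two-point bound at $\theta=0$ and $\theta=c/\sqrt m$ give the converse. ∎

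**Proof of Theorem 5.** Put $\theta=v/m$. We claim that the experiments indexed by $v$ converge weakly to the observation of independent Poisson processes of intensities $\beta_a+\nu_a\lambda_v$, $a\in\mathcal A$. It suffices to check the convergence of Hellinger transforms [12].

Fix $v_1,\dots,v_p$ and positive weights $w_i$ of sum one, and put $G(z)=\sum w_iz_i-\prod z_i^{w_i}$. This function is homogeneous and vanishes to second order on the diagonal, so $0\le G(z)\le C\sum_{i,j}(\sqrt{z_i}-\sqrt{z_j})^2$. The Hellinger transform of the sample is $(1-G_m/m)^m$, where
$$G_m=m\int G\bigl(F(x+v_1/m),\dots,F(x+v_p/m)\bigr)\,dx .$$
For each $a$ in a finite set $\mathcal A_0\subset\mathcal A$, the contribution of the window $|x-a|\le\max|v_i|/m$ tends to
$$G^{(a)}=\int G\bigl(\beta_a+\nu_a\lambda_{v_1}(y),\dots,\beta_a+\nu_a\lambda_{v_p}(y)\bigr)\,dy .$$
By the bound on $G$ and (6), the upper limit of the remaining contribution is at most a constant times the sum in (6) over $\mathcal A\setminus\mathcal A_0$. Hence the transforms converge to $\exp\{-\sum_aG^{(a)}\}$, which proves the claim.

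The limit experiment can be simulated from one Poisson process of intensity $\kappa\lambda_v$. Assign each point to the class $a$ with probability $\nu_a/\kappa$, discard the unassigned points, and add independent noise of intensity $\beta_a$ to the class $a$. The process of intensity $\kappa\lambda_v$ has likelihood ratio distributed as $Z(\kappa v)$. Its minimax risk is that of the Pitman estimator [11], namely $\mathbf E\zeta^2/\kappa^2$. By the asymptotic minimax theorem [12], the lower limit of the minimax risks is at least the minimax risk of the limit experiment. This gives the inequality.

For the MLE, the limit experiment is exactly the one of intensity $\kappa\lambda_v$. So the likelihood ratios $\mathcal Z_m(v)$ of the sample converge to $Z(\kappa v)$ in finite-dimensional distributions. By Lemma 6, Theorem 3 and the continuity of $H_{\hat f}$, we have $c|h|\le H^2_{\hat f}(h)\le2|h|$ for $|h|\le4$. Hence, on the parameter set $(-2,2)$,
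$$\mathbf E\bigl|\mathcal Z_m^{1/2}(v_1)-\mathcal Z_m^{1/2}(v_2)\bigr|^2\le2|v_1-v_2|,\qquad \mathbf E\mathcal Z_m^{1/2}(v)\le e^{-c|v|}.$$
All three facts hold uniformly in the true parameter, by translation invariance. They are the conditions of [10, Theorem 1.10.2], by which the normalized risk of the posterior mean tends to $\mathbf E\zeta^2/\kappa^2$ uniformly on $[-1,1]$. ∎

## 5 Proofs of the lemmas

**Proof of Lemma 1.** Put $T_n=\varphi_n^{-1}(\bar\vartheta_n-\vartheta)$, and let $g$ be bounded and continuous. Since $\mathbf EZ_n(v)=1=\mathbf EZ(v)$, the variables $Z_n(v)$ are uniformly integrable. So, whenever $(Z_n,T_n)\Rightarrow(Z,T_0)$ under $\vartheta$, the expectation of $g(T_n-v)$ under $\vartheta+v\varphi_n$ tends to
$$\mathbf E\bigl[Z(v)g(T_0-v)\bigr]=\mathbf E_v\,g(T_0-v). \tag{7}$$

(ii) For an equivariant $T_0=T$, the shift property shows that (7) equals $\mathbf Eg(T)$, which is regularity. Since $q(u)=Z(u)q(0)$, the same property gives
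$$\mathbf E\int q(u)g(T-u)\,du=\int\mathbf E_u\bigl[q(0)g(T-u)\bigr]du=\int\mathbf E\bigl[q(-u)g(T)\bigr]du=\mathbf Eg(T).$$
This is (2).

(i) Let $\mathcal L$ be the limit law. By tightness, $(Z_n,T_n)$ has a subsequential limit $(Z,T_0)$. By (7), $T_0-v$ has the law $\mathcal L$ under $\mathbf P_v$, for every $v$. The Hellinger bound follows from (1) and the data processing inequality.

Put $q_A=Z\mathbf 1_{[-A,A]}/\int_{-A}^AZ$. Averaging (7) over $v$ yields
$$\int g\,d\mathcal L=\frac1{2A}\,\mathbf E\int_{-A}^AZ(v)g(T_0-v)\,dv=\frac1{2A}\int_{-A}^A\mathbf E_w\int q_A(v)g(T_0-v)\,dv\,dw .$$
We have $\mathbf E_w\|q_A-q\|_1\le2\,\mathbf E\int_{|u|>A-|w|}q(u)\,du$, and the average of this bound over $w\in[-A,A]$ tends to zero. Let $\mathbf Q_A$ be the average, over $w\in[-A,A]$, of the laws of $(q(w+\cdot),T_0-w)$ under $\mathbf P_w$. Then
$$\int g\,d\mathcal L=\int\Bigl(\int p(u)g(t-u)\,du\Bigr)\mathbf Q_A(dp,dt)+o(1),\qquad A\to\infty .$$
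The marginals of $\mathbf Q_A$ on $L^1(\mathbb R)\times\mathbb R$ are the law of $q$ and $\mathcal L$, so this family is tight. The inner integral is a bounded continuous function of $(p,t)$. Any weak limit point is therefore the law of a pair $(q,T)$ satisfying (2). The process $Z$ is recovered as $q/q(0)$ from the right-continuous version of $q$. ∎

**Proof of Lemma 2.** For $j\in\mathbb Z$, let $\omega_j$ be the oscillation of $\ln Z$ on $[j,j+1]$, and let $q_j$ be the supremum of $q$ there. The $\omega_j$ have exponential moments of every order, uniformly in $j$. Bounding $S$ from below by the integral over $[j,j+1]$, or over $[0,1]$, gives $q_j\le e^{\omega_j}$ and $q_j\le Z(j)e^{\omega_j+\omega_0}$. So for $p\ge1$, by the Cauchy–Schwarz inequality and (1),
$$\mathbf Eq_j^p\le\mathbf E\bigl[Z^{1/4}(j)\,e^{p\omega_j+\omega_0}\bigr]\le C_p\,e^{-D|j|/4}.$$
Since $\bar q^p\le\sum_jq_j^p$ and $(\int u^2q)^p\le\int |u|^{2p}q$, the moments are finite. By Lemma 1(ii) and dominated convergence, $\hat f(x)=\mathbf Eq(\xi-x)\to\mathbf E\bar q$ as $x\uparrow0$.

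For $r=0$ the density of $\xi$ is known [17]:
$$\hat f(x)=\tfrac32e^{|x|}\Phi\bigl(-\tfrac32\sqrt{|x|}\bigr)-\tfrac12\Phi\bigl(-\tfrac12\sqrt{|x|}\bigr), \tag{8}$$
where $\Phi$ is the standard normal distribution function. Thus $\mathbf E\bar q=1/2$.

For $r\ne0$, $\xi$ is a point of $\Pi$. By the Mecke formula, its density at $x<0$ is the probability that a point added to $\Pi$ at $x$ becomes the maximizer. As $x\uparrow0$, the law of $\Pi-x$ tends to that of $\Pi$ in total variation. Hence
$$\mathbf E\bar q=\mathbf P\Bigl(\sup_{u>0}Z(u)\le1\Bigr)\,\mathbf P\Bigl(\sup_{u<0}Z(u)<e^\rho\Bigr).$$
In a compound Poisson risk model with zero initial capital, the ruin probability is the mean claim amount per unit time divided by the premium rate [1]. So the first factor is $1-\rho e^{-\rho}/(1-e^{-\rho})$. The martingale $Z(-u)$, $u\ge0$, tends to zero and has no upward jumps, so the second factor is $1-e^{-\rho}$. The product is $\kappa$. ∎

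**Proof of Lemma 3.** Take $T$ as in (2), and put $T'=T+\delta U$, where $U$ has density $k$ and is independent of $(Z,T)$. Then $f_\delta(x)=\mathbf Eq(T'-x)$. Integrating by parts and completing the square, we have
$$I(f_\delta)=\sup_{g\in C_c^\infty}\int(2g'-g^2)f_\delta . \tag{9}$$
Fix $g$ and define, path by path,
$$N(t)=\int g'(t-u)Z(u)\,du,\qquad V(t)=\int g^2(t-u)Z^2(u)\,du,\qquad M(t,z)=\frac{N(t)}z-\frac{V(t)}{2z^2}.$$
The processes $W_\pm(u)=W(\pm u)$, $u\geq 0$, are independent. For a deterministic $t$, integration by parts gives
$$N(t)=\int_0^\infty g(t-u)Z(u)\,dW_+(u)-\int_0^\infty g(t+u)Z(-u)\,dW_-(u).$$
The quadratic variations of the two integrals add up to $V(t)$. Hence $\mathbf Ee^{M(t,z)}\le1$ for all deterministic $t$ and $z>0$.

Put $z_j=(1+\varepsilon)^j$, and let $J$ be the least $j\ge0$ with $z_j\ge\sup Z$. Then $\int g^2(t-u)Z(u)\,du\ge V(t)/z_J$ and $z_J/S\le(1+\varepsilon)\bar q$. Writing $M=M(T',z_J)$, we obtain
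$$\int(2g'-g^2)f_\delta\le\mathbf E\,\frac{2N(T')-V(T')/z_J}S=\mathbf E\,\frac{2z_JM}S\le2(1+\varepsilon)\,\mathbf E\bigl[\bar q\,M^+\bigr]. \tag{10}$$

Put $B=\ln(1/\delta)+\ln(1+T'^2)+\ln(1+J^2)$. Given $(Z,T)$, the density of $T'$ is at most $1/\delta$. Therefore
$$\mathbf Ee^{M-B}\le\sum_{j\ge0}\int\frac{\mathbf Ee^{M(t,z_j)}}{(1+t^2)(1+j^2)}\,dt\le7 .$$
So $(M-B)^+$ is bounded in $L^2$, independently of $g$, $f$ and $\delta$. The same is true of $\ln(1+T'^2)$, because $\mathbf ET^2\le K$. It is also true of $\ln(1+J^2)$, because $\mathbf P(\sup Z>z)\le2/z$. Since $M^+\le B+(M-B)^+$, Lemma 2 and the Cauchy–Schwarz inequality give
$$\mathbf E\bigl[\bar q\,M^+\bigr]\le\tfrac12\ln(1/\delta)+C .$$
Together with (9) and (10), this proves the lemma. ∎

**Proof of Lemma 4.** Differentiating (8) gives, for $x>0$,
$$\hat f'(x)=\tfrac32e^x\Phi\bigl(-\tfrac32\sqrt x\bigr)-\frac{e^{-x/8}}{\sqrt{2\pi x}} .$$
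With $\hat f(0)=1/2$ and symmetry, this gives the behavior at zero. As $x\to\infty$, the expansion of the normal tail gives $\hat f(x)\asymp x^{-3/2}e^{-x/8}$ and $\hat f'(x)=O(e^{-x/8})$. Integrability follows.

For the Bayesian limit, put $a(u)=\arctan u$ and $G=\frac2\pi\int a'\,dW$. As $\|a'\|_2^2=\pi/2$, the variable $G$ is $\mathcal N(0,2/\pi)$ and is independent of the process $W-Ga$. Given this process, $\zeta$ is a smooth function of $G$. With $\bar a=\int aq$, its first two derivatives are
$$A_1=\tfrac12\iint(u-v)\bigl(a(u)-a(v)\bigr)q(u)q(v)\,du\,dv,\qquad A_2=\int(u-\zeta)\bigl(a(u)-\bar a\bigr)^2q(u)\,du .$$
Put $R=(8\int u^2q)^{1/2}$. Then $|A_2|\le\pi^2R$. The set $\{|u|,|v|\le R,\ |u-v|\ge1/(8\bar q)\}$ has $q\otimes q$-measure at least $1/2$, so $1/A_1\le256\,\bar q^{\,2}(1+R^2)$. By Lemma 2, the variable $Y=\pi G/(2A_1)+A_2/A_1^2$ is square integrable.

For $g\in C_c^\infty$, Gaussian integration by parts in $G$, applied to $g(\zeta)/A_1$, gives $\mathbf Eg'(\zeta)=\mathbf E[g(\zeta)Y]$. Hence $\mathbf E(2g'-g^2)(\zeta)\le\mathbf EY^2$. This holds for every translate of $g$, so (9) yields $I(\tilde f_\delta)\le\mathbf EY^2$. ∎

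**Proof of Lemma 5.** For a deterministic $t$, the variables $Y_j(t+id_j)$, $0\le i<b_j$, are independent and Gaussian, with variance one and means bounded by one. So the construction started at a deterministic point almost surely meets no ties. By Fubini's theorem, the same is true of the starting point $\xi+\sigma$ for almost every $\sigma$. Fix such a $\sigma$.

Let $\hat\vartheta_n$ be the MLE and put $\hat\varphi_n=\psi_n(\hat\vartheta_n)/(nr_n^2)$, so that $\hat\varphi_n/\varphi_n\to1$ in probability. Apply the construction, started at $\sigma$, to the function $u\mapsto L_n(\hat\vartheta_n+u\hat\varphi_n)$. If $t$ is the resulting point, put $\bar\vartheta_n=\hat\vartheta_n+t\hat\varphi_n$. (Keep $\hat\vartheta_n$ if it is within $\hat\varphi_n$ of the boundary of $\Theta$.) In the absence of ties, each choice is stable under small uniform perturbations of the log-likelihood, and the late steps are uniformly small by (5). The continuous mapping theorem and Lemma 1(ii) show that $\bar\vartheta_n$ is regular with limit error $T$.

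Now fix $\varepsilon\in(0,1)$. Let $E_j$ be the event that the following three statements hold.

1. $|\xi|\le e^{j^2}$.
2. The oscillation of $\ln Z$ is at most $C_0j\sqrt{d_j}$ on every interval of length $2d_j$ contained in $[-e^{j^2}-2,\,e^{j^2}+2]$.
3. For every $t\in j^{-2}d_j\mathbb Z$ with $|t|\le e^{j^2}+1$, we have $\max_{0\le i<b_j}Y_j(t+id_j)\ge2(1-\varepsilon)\sqrt j$.

Each statement fails with probability $O(e^{-2j^2})$. For the first, use Chebyshev's inequality. For the second, use the reflection principle on $O(e^{2j^2})$ intervals, with $C_0$ large. For the third, note that $b_j=e^{2j+o(j)}$, and that each variable exceeds the threshold with probability at least $e^{-2(1-\varepsilon)^2j+o(j)}$. So, for large $j$, a given $t$ fails with probability at most $\exp(-e^{\varepsilon j})$, and there are only $O(j^2e^{2j^2})$ values of $t$.

We have $\int g_j'=\int g_j''=0$, $\|g_j'\|_1=Cd_j^{-1/2}$ and $\|g_j''\|_1=Cd_j^{-3/2}$. On $E_j$, statement 2 thus gives $|Y_j'|\le Cj/d_j$ within distance one of $\xi$. Approximating $t_{j-1}$ by a point of the grid in statement 3 and using (5), we get
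$$Y_j(T)\ge2(1-\varepsilon)\sqrt j-C/j .$$
Also, on $E_j$, for $T-2d_j\le u\le T$,
$$q(u)=q(T)\bigl(1+\ln Z(u)-\ln Z(T)+O(j^2d_j)\bigr),$$
with a deterministic constant in the remainder. Hence, on $E_j$,
$$\int g_j'(T-u)q(u)\,du\ge q(T)\bigl(2(1-\varepsilon)\sqrt j-C\bigr).$$
The left side is always at most $C\bar q\,e^{j^2/2}$ in absolute value. By the Cauchy–Schwarz inequality, the complement of $E_j$ contributes $O(e^{-j^2/2})$ to its expectation. By (2), this expectation is $\int g_j'f$. Let $j\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Lemma 6.** For $x<y$, the definition of $Z$ gives
$$q(y)-q(x)=(1-e^{-\rho})\Bigl(\sum_{p\in\Pi\cap(x,y]}q(p)-\int_x^yq\Bigr).$$
As $q$ vanishes at infinity, $\sum_{p\in\Pi}q(p)=1$. So $\nu(B)=\mathbf E\sum_{p\in\Pi}q(p)\mathbf 1_B(p-T)$ is a probability measure. The function $F(x)=\mathbf Eq(T+x)$ satisfies
$$dF=(1-e^{-\rho})(\nu-F\,dx).$$
This gives right continuity and the bound on the variation. On $[-R,R]$ we have $F\ge\mathbf E\inf_{|x|\le R}q(T+x)>0$.

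The set $\mathcal A$ consists of the atoms of $\nu$. Put $\nu_a=\nu(\{a\})=\mathbf E[q(T+a)\mathbf 1_{\{T+a\in\Pi\}}]$ and $\beta_a=F(a)-\nu_a\ge0$. The formulas for $F(a)$ and $F(a-)$ follow.

The set $\mathcal A-\mathcal A$ is deterministic and countable. Almost surely, it contains no difference of two distinct points of $\Pi$. So, however $T$ depends on $\Pi$, the set $T+\mathcal A$ contains at most one point of $\Pi$. Hence $\nu(\mathcal A)\le\mathbf E\bar q=\kappa$. For $T=\xi$ we have $\nu_0=F(0)=\mathbf E\bar q$, which leaves no mass for other atoms. ∎

**Proof of Lemma 7.** Write $\Omega=\Omega_f$, $I=I(f_\delta)$ and $s=-f_\delta'/f_\delta$. In both parts, $\Omega(\delta)\le C\delta\sqrt{\ln(1/\delta)}$ for small $\delta$. From $|k'|\le k$ we get $f_\delta(x-t)\le e^{|t|/\delta}f_\delta(x)$. From $\int k''=0$ and $|k''|\le k$ we get
$$|f_\delta''(x)|\le\delta^{-2}\int k_\delta(y)\,|f(x-y)-f_\delta(x)|\,dy .$$
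The Cauchy–Schwarz inequality and (3) then give
$$\int\frac{(f_\delta'')^2}{f_\delta}\le\frac4{\delta^4}\int k_\delta(y)\,\bigl\|\sqrt{f(\cdot-y)}-\sqrt{f_\delta}\bigr\|_2^2\,dy\le\frac{C\,\Omega^2(\delta)}{\delta^4}.$$
By Taylor's formula and the Cauchy–Schwarz inequality once more,
$$\Bigl|\int s(x)f_\delta(x-t)\,dx-tI\Bigr|\le\frac{Ct^2}\delta\sqrt{I\ln(1/\delta)},\qquad |t|\le\delta. \tag{11}$$

(i) Since $\int sf_\delta=0$ and $H_{f_\delta}\le H_f$, the integral in (11) is at most $2e^{|t|/\delta}\sqrt I\,H_f(t)$. Taking $t=\delta/\ln(1/\delta)$ gives $I\le(\gamma+o(1))\ln(1/\delta)$.

Now let $\delta=m^{-1/2}/\ln m$. By (3), the total variation distance between $m$-samples from $f$ and from $f_\delta$ is at most $3\sqrt m\,\Omega(\delta)=o(1)$. Restrict $\theta$ to $[-b,b]$, where $b=A/\sqrt{m\ln m}$ and $A$ is fixed. We may assume that the rule also takes its values there, so that the loss is at most $4b^2$. The van Trees inequality [7] for $f_\delta$, with the squared cosine prior, gives
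$$R_m(f)\ge\frac1{mI+\pi^2/b^2}-o(b^2)\ge\frac1{m\ln m}\Bigl(\frac1{\gamma/2+\pi^2/A^2}-o(1)\Bigr).$$
All these bounds are uniform over the family. Let $A\to\infty$.

(ii) Taking $h=\delta\ln(1/\delta)$ in (4) gives $I\ge(\gamma-o(1))\ln(1/\delta)$. Put $\delta=m^{-1/2}\ln^5m$ and $m_1=\lceil m/\ln m\rceil$. Let $\theta_0$ be the median of $x_1,\dots,x_{m_1}$ minus the median of $f$, and put $t=\theta-\theta_0$. By Hoeffding's inequality, $|t|\le m^{-1/2}\ln^2m$ outside an event of probability at most $2e^{-c\ln^3m}$.

Take independent variables $U_i$ of density $k$, and use the projection onto $[-1,1]$ of
$$\theta_0+\frac1{(m-m_1)I}\sum_{i>m_1}s(x_i+\delta U_i-\theta_0).$$
Condition on $\theta_0$ outside the exceptional event. By (11), the bias before projection is at most $Ct^2/\delta\le Cm^{-1/2}/\ln m$. The variance is at most
$$\frac{e^{|t|/\delta}}{(m-m_1)I}\le\frac{2+o(1)}{\gamma\,m\ln m}.$$
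The squared bias and the exceptional event both contribute $o(1/(m\ln m))$, uniformly in $|\theta|\le1$. ∎

## References

1. Asmussen, S., Albrecher, H.: *Ruin Probabilities*, 2nd edn. World Scientific (2010)
2. Banerjee, M., Durot, C., Sen, B.: Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Ann. Statist. 47 (2019); arXiv:1605.04446
3. Barnes, L.P., Han, Y., Özgür, A.: Lower bounds for learning distributions under communication constraints via Fisher information. J. Mach. Learn. Res. 21 (2020); arXiv:1902.02890
4. Cobb, G.W.: The problem of the Nile: conditional solution to a changepoint problem. Biometrika 65 (1978)
5. Dachian, S.: On limiting likelihood ratio processes of some change-point type statistical models. J. Statist. Plann. Inference 140 (2010); arXiv:0907.0440
6. Dachian, S., Yang, L.: On a Poissonian change-point model with variable jump size. Stat. Inference Stoch. Process. 18 (2015); arXiv:1403.7866
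7. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995)
8. Gupta, S., Lee, J.C.H., Price, E., Valiant, P.: Finite-sample maximum likelihood estimation of location. Adv. Neural Inf. Process. Syst. 35 (2022)
9. Hájek, J.: A characterization of limiting distributions of regular estimates. Z. Wahrsch. Verw. Gebiete 14 (1970)
10. Ibragimov, I.A., Khasminskii, R.Z.: *Statistical Estimation. Asymptotic Theory*. Springer (1981)
11. Kiefer, J.: Invariance, minimax sequential estimation, and continuous time processes. Ann. Math. Statist. 28 (1957)
12. Le Cam, L.: *Asymptotic Methods in Statistical Decision Theory*. Springer (1986)
13. Orey, S., Taylor, S.J.: How often on a Brownian path does the law of iterated logarithm fail? Proc. London Math. Soc. 28 (1974)
14. Rubin, H., Song, K.-S.: Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. Ann. Statist. 23 (1995)
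15. Russo, D., Zou, J.: Controlling bias in adaptive data analysis using information theory. Proc. AISTATS (2016)
16. Woodroofe, M.: Maximum likelihood estimation of a translation parameter of a truncated distribution. Ann. Math. Statist. 43 (1972)
17. Yao, Y.-C.: Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. Ann. Statist. 15 (1987)
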